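\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\pf}[1]{\medskip\noindent{\bfseries\itshape Proof of #1:}}
\newcommand{\done}{\hfill$\square$}

\begin{document}
\title{Adaptive Incentive Design for Linear-Quadratic Dynamic Games: Optimal Logarithmic Regret and Exact Budget Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner who pays strategic agents to follow a socially optimal plan has to learn from their behavior how much to pay. For linear-quadratic dynamic games with an $n$-dimensional state, Zhang, Li, Vasileiou, Xie, and Zhang obtained average regret $O(H^{-1/(2n+1)})$ and average net budget $O(H^{-1/(4n+2)})$ after $H$ seasons, up to iterated logarithms. This paper finds the optimal rates in the same model. We give an algorithm whose average regret is almost surely $O(\log H/H)$ for every bounded predictable sequence of initial states. It needs neither controllability nor knowledge of the noise variance. For deterministic initial states we identify the leading term of the regret, and prove that under Gaussian noise no policy improves on it outside a null set of preferences. If there are at least two agents and no agent has redundant inputs, the net budget is exactly zero in every season. Otherwise its average is $O(\sqrt{\log\log H/H})$, and this order is optimal under a nondegeneracy condition.
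\end{abstract}

\section{Introduction}
Agents who share a dynamical system and minimize private costs generally do not reach the outcome that is best for the group. Taxes and subsidies can correct this, but the right rates depend on preferences that the planner does not know. In \emph{adaptive incentive design}, the planner infers the rates from noisy records of how the agents responded to earlier payments.

Zhang, Li, Vasileiou, Xie, and Zhang~\cite{source} formulated this problem for linear-quadratic (LQ) dynamic games played over repeated seasons. Their main result \cite[Thm.~3]{source} states that, with a probing signal of size $h^{-\gamma}$, $\gamma<1/(4n)$, the average regret and the average net budget satisfy, almost surely,
\begin{equation}\label{eq:old}
\mathcal R(H)=O\bigl(H^{-1+4n\gamma}\log\log H+H^{-2\gamma}\bigr),\qquad
\mathcal B(H)=O\bigl(H^{-\frac12+2n\gamma}\sqrt{\log\log H}+H^{-\gamma}\bigr).
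\end{equation}
The best exponents are $-1/(2n+1)$ and $-1/(4n+2)$. They reflect the cost of identifying every preference parameter at a polynomial rate.

This cost can be avoided. The planner only has to predict the incentive that supports the current social optimum. That is a regression problem whose regressor is known exactly, and it needs no excitation. Probing is then required only for a consistent estimate of the sensitivity of the equilibrium to the incentive, however slowly that estimate converges. The paper makes three contributions.
\begin{enumerate}
\item[1)] We construct an algorithm with $\mathcal R(H)=O(\log H/H)$ almost surely, with an explicit leading constant (Thm.~\ref{thm:main}). The conditions of \cite{source} on controllability, invertibility of the system matrix, and horizon length are dropped. The noise needs a moment of order above two rather than above four.
\item[2)] For every bounded deterministic sequence of initial states, the cumulative regret is at most $\sigma^2\mathcal C_H+o(\log H)$, where $\mathcal C_H$ is an explicit function of the game. Under Gaussian noise, every policy incurs at least $\sigma^2\mathcal C_H-o(\log H)$, almost surely, for almost all preferences (Thm.~\ref{thm:lower}).
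\item[3)] We show that state-dependent payments can balance the budget exactly while the preferences are still unknown (Prop.~\ref{prop:bb}). In the cases where this construction does not apply, we obtain $\mathcal B(H)=O(\sqrt{\log\log H/H})$, with a matching lower bound for nondegenerate games (Thms.~\ref{thm:main} and~\ref{thm:lower}).
\end{enumerate}

\subsection{Related Work}
\noindent{\bf Adaptive Incentive Design.}
The closest work is \cite{source}. From it we take the model, the linearity of the equilibrium conditions in the preferences, and the combination of random probing with a slowly growing projection set. Static games are treated in \cite{vzz1,vzz2}, and \cite{vzz2} obtains cumulative regret $O(\sqrt H\log H)$ for nonlinear games. G\"u\c{c}l\"u, Bose, and Ba\c{s}ar~\cite{gbb} find the minimax order of the expected regret for one follower with a scalar type and a known response slope. That order is $\log H$ when the follower is myopic.

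\noindent{\bf Stochastic Approximation and Adaptive Control.}
For a \emph{fixed} target, logarithmic cost goes back to Lai and Robbins~\cite{lr} and, in several dimensions, to Wei~\cite{weisa}. Estimating an unknown gain with probing of cost $o(\log H)$ is an idea from \cite{weisa,lwstr}. Jia, Tong, and Zhao~\cite{jtz} obtain logarithmic regret for pricing an affine demand when the target takes finitely many values and the gain is positive definite with a known lower bound. Here the target moves arbitrarily in a bounded set, and the gain is only assumed nonsingular. Moreover, the optimal constant depends on how the preferences enter the game.

\noindent{\bf Least Squares and Limits of Prediction.}
We use the martingale analysis of prediction errors in \cite{lw82,weipred} and the bounded energy gain of recursive least squares, due to Hassibi and Kailath~\cite{hk}. The regret lower bound starts from the likelihood-ratio method of Rissanen and Dawid \cite{riss,dawid}; see also \cite{pp}. That method bounds an unweighted prediction error, so a further step is needed to reach the social cost.

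\noindent{\bf Budget Balance.}
Charging the transfer of one agent to the others is a classical device \cite{agv}, and balanced incentives for noncooperative dynamical systems are studied in \cite{yan}. In the present model an agent's payment cannot depend on the other agents' actions, so the balancing has to pass through the shared state.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\dagger$ for the pseudoinverse. For $N\succeq0$ and a sequence of vectors $f=(f_h)$, put
\[
\|f_h\|_N^2=f_h^\top Nf_h,\qquad |f|_{H,N}^2=\sum_{h\le H}\|f_h\|_N^2,\qquad |f|_H=|f|_{H,I}.
\]
Products of sequences are taken term by term. Constants in $O(\cdot)$ may be random. A term is $o(x_H)+O(1)$ if, for every $\varepsilon>0$, its absolute value is at most $\varepsilon x_H+O(1)$.

Sections~\ref{sec:game} and~\ref{sec:problem} describe the game and the problem. Section~\ref{sec:learn} introduces the estimator. Section~\ref{sec:design} gives the algorithm and the main theorems, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:end} concludes.

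\section{Preliminaries: Incentivized LQ Dynamic Games}\label{sec:game}
There are $L$ agents, who act over a horizon $T\ge2$ on the known system
\[
x(t+1)=Ax(t)+\sum_{i=1}^LB_iu_i(t),\qquad x(0)=\xi\in\R^n,\quad u_i(t)\in\R^m .
\]
Stack the states and actions for $t=0,\dots,T-1$ into $X$ and $u_i$, and stack the $u_i$ into $U$. Then $X=\bar A\xi+\Gamma U$, where $\bar A$ stacks the powers $A^t$ and $\Gamma=[\Gamma_1,\dots,\Gamma_L]$. The $(t,s)$ block of $\Gamma_i$ is $A^{t-1-s}B_i$ for $s<t$ and zero otherwise.

The planner announces affine payments. Summed over time, the payment of agent $i$ is
\[
\pi_i=(p_i^x)^\top X+(p_i^u)^\top u_i+p_i^0 .
\]
The agent minimizes
\[
\pi_i+\sum_{t=0}^{T-1}\bigl(\|x(t)-x_i^d\|_{Q_i}^2+\|u_i(t)\|_{R_i}^2\bigr),
\]
where $Q_i\succeq0$, $R_i\succ0$, and $x_i^d$ are private. Let $\theta\in\R^d$ list the free entries of all $R_i$, $Q_i$, and $\bar x_i=Q_ix_i^d$, so that
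\[
d=L\Bigl(\tfrac{m(m+1)}2+\tfrac{n(n+1)}2+n\Bigr).
\]
Put $\bar Q_i=I_T\otimes Q_i$ and $\bar R_i=I_T\otimes R_i$. Each cost is strictly convex in the agent's own action. Hence $U$ is an open-loop Nash equilibrium if and only if, for every $i$,
\begin{equation}\label{eq:foc}
\bar R_iu_i+\Gamma_i^\top\bigl(\bar Q_iX-\mathbf 1_T\otimes\bar x_i\bigr)=q_i,
\qquad q_i:=-\tfrac12\bigl(\Gamma_i^\top p_i^x+p_i^u\bigr).
\end{equation}
We call the stacked vector $q$ the \emph{effective incentive}. The stacked left side of \eqref{eq:foc} is linear in $\theta$ and affine in $U$. The coefficient of $U$ is the matrix $M=M_\theta$ with blocks $\Gamma_i^\top\bar Q_i\Gamma_j+1_{\{i=j\}}\bar R_i$.

\begin{assumption}\label{as:ne}
The game without payments has exactly one open-loop Nash equilibrium. Equivalently, $M$ is nonsingular.
\end{assumption}

The planner's social cost is
\[
\Phi(\xi,U)=\sum_{t=0}^{T-1}\Bigl(\|x(t)-x^{d*}\|_{Q^*}^2+\sum_{i=1}^L\|u_i(t)\|_{R_i^*}^2\Bigr),
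\]
with known $x^{d*}$, $Q^*\succeq0$, and $R_i^*\succ0$. Half its Hessian in $U$ is
\[
M^*=\Gamma^\top(I_T\otimes Q^*)\Gamma+\diag_i\{I_T\otimes R_i^*\}\succ0 .
\]
The minimizer $U^*(\xi)$ and its state trajectory $X^*(\xi)$ are known affine functions of $\xi$.

\section{Problem Formulation: Optimal Adaptive Incentives}\label{sec:problem}
\subsection{Problem Formulation}
Let $\{\mathcal F_h\}$ be a filtration. A sequence is \emph{predictable} if its $h$th term is $\mathcal F_{h-1}$-measurable. In season $h$ the planner sees the initial state $\xi_h$ and announces payments with effective incentive $q_h$. The agents play the equilibrium $(X_h,U_h)$, and the planner observes
\[
Z_h=\begin{bmatrix}X_h\\U_h\end{bmatrix}+\epsilon_h .
\]
As in \cite{source}, the planner's decisions may use only the initial states, the past observations, and its own randomization. Let $X_h^*=X^*(\xi_h)$ and $U_h^*=U^*(\xi_h)$, and let $Z_h^*$ stack these two vectors. The average regret and average net budget are
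\[
\mathcal R(H)=\frac1H\sum_{h\le H}\bigl[\Phi(\xi_h,U_h)-\Phi(\xi_h,U_h^*)\bigr],\qquad
\mathcal B(H)=\frac1H\sum_{h\le H}\sum_{i=1}^L\pi_{i,h}.
\]

\begin{problem}
Determine how fast $\mathcal R(H)$ and $\mathcal B(H)$ can be driven to zero, almost surely, when $\theta$ is unknown.
\end{problem}

\begin{assumption}\label{as:noise}
The sequence $\{\epsilon_h,\mathcal F_h\}$ is a martingale difference sequence with $\E[\epsilon_h\epsilon_h^\top\mid\mathcal F_{h-1}]=\sigma^2I$, $\sigma>0$. For some $\beta>2$, $\sup_h\E[\|\epsilon_h\|^\beta\mid\mathcal F_{h-1}]<\infty$ a.s.
\end{assumption}
\begin{assumption}\label{as:state}
The sequence $\{\xi_h\}$ is predictable and bounded.
\end{assumption}

The next condition is imposed in all the convergence theorems of \cite{source}. We use it only for Theorem~\ref{thm:cons} and the version of the algorithm based on that theorem.
\begin{assumption}\label{as:ctrl}
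Every pair $(A,B_i)$ is controllable, $\det A\ne0$, and $T\ge n+2$.
\end{assumption}

\subsection{Budget Balance without Preference Information}
Many payment schemes have the same effective incentive. This freedom can be used to make the total payment insensitive to what the agents do. Let $\Pi_i$ be the orthogonal projector onto $\ker B_i$, and define
\[
\Pi=\begin{cases}I,&L=1,\\ \diag_i\{I_T\otimes\Pi_i\},&L\ge2,\end{cases}
\qquad
\mathcal U=\{U:u_i(T-1)=0\text{ for all }i\}.
\]
Thus $\Pi=0$ exactly when $L\ge2$ and every $B_i$ has full column rank.

\begin{proposition}\label{prop:bb}
Let $\xi\in\R^n$, $q\in\mathcal U$, and $c\in\R$. If $L=1$, put $p_1^x=0$. If $L\ge2$, put
\[
p_i^x=\frac2{L-1}\sum_{k=1}^L(\Gamma_k^\top)^\dagger q_k-2(\Gamma_i^\top)^\dagger q_i .
\]
In both cases let $p_i^u=-2q_i-\Gamma_i^\top p_i^x$ and
\begin{equation}\label{eq:pay}
\pi_i=(p_i^x)^\top(X-X^*)+(p_i^u)^\top(u_i-u_i^*)+c/L .
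\end{equation}
These payments have effective incentive $q$, and for every action profile $U$,
\begin{equation}\label{eq:total}
\sum_i\pi_i=c-2(\Pi q)^\top(U-U^*).
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:lem}. Proposition~1 of \cite{source} balances the budget at the social optimum, which is reached only if the correct incentive is known. When $\Pi=0$ and $c=0$, \eqref{eq:total} balances it at every profile.

\section{Adaptive Preference Learning}\label{sec:learn}
The regressor in \cite{source} is built from the noisy trajectory. We build it from the target trajectory instead. Define the matrix $\psi(\xi)$ by letting $\psi(\xi)\theta$ be the stacked left side of \eqref{eq:foc} at $(X^*(\xi),U^*(\xi))$. It is a known affine function of $\xi$. Put $\psi_h=\psi(\xi_h)$. The ideal effective incentive is then $q_h^*=\psi_h\theta$. Define also
\[
S=(I+\Gamma^\top\Gamma)^{1/2},\qquad J=S^{-1}[\,\Gamma^\top\ \ I\,],\qquad W=S^{-1}M^*S^{-1},\qquad G=G_\theta=SM_\theta^{-1}.
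\]
Of these matrices only $G$ is unknown. The form of $M^*$ shows that $W\succ0$ and
\[
\|W\|\le\bar w:=\max\{\|Q^*\|,\|R_1^*\|,\dots,\|R_L^*\|\}.
\]

\begin{lemma}\label{lem:red}
Let Assumptions~\ref{as:ne} and~\ref{as:noise} hold. Put $e_h=S(U_h-U_h^*)$, $w_h=J\epsilon_h$, and $Y_h=J(Z_h-Z_h^*)$. Then $\{w_h\}$ satisfies Assumption~\ref{as:noise}, and
\begin{equation}\label{eq:red}
e_h=G(q_h-\psi_h\theta),\qquad Z_h=Z_h^*+J^\top e_h+\epsilon_h,\qquad Y_h=e_h+w_h,\qquad H\mathcal R(H)=|e|_{H,W}^2 .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:lem}. If $G$ were known, then $Gq_h-Y_h=G\psi_h\theta-w_h$ would be an ordinary linear regression. Given predictable approximations $\hat G_h$ of $G$, we therefore set $\hat\theta_1=0$, $\hat V_1=I$, and
\begin{equation}\label{eq:rls}
\hat F_h=\hat G_h\psi_h,\qquad
\hat V_{h+1}=\hat V_h+\hat F_h^\top\hat F_h,\qquad
\hat V_{h+1}\hat\theta_{h+1}=\hat V_h\hat\theta_h+\hat F_h^\top(\hat G_hq_h-Y_h).
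\end{equation}
The performance of this estimator is measured against
\begin{equation}\label{eq:bench}
\mathcal C_H(N)=\sum_{h\le H}\tr\bigl(NF_hV_h^{-1}F_h^\top\bigr),\qquad F_h=G\psi_h,\qquad V_h=I+\sum_{j<h}F_j^\top F_j .
\end{equation}
We abbreviate $\mathcal C_H=\mathcal C_H(W)$. This quantity depends only on the game, the social cost, and the initial states.

Fix an infinite deterministic set $\mathcal T$ of \emph{refresh seasons} that contains $1$ and has $O(\log\log H)$ elements below $H$. One example is $\{1\}\cup\{2^{2^k}:k\ge0\}$.

\begin{theorem}\label{thm:ls}
Let Assumptions~\ref{as:ne}--\ref{as:state} hold. Let $\{q_h\}$ be predictable, and let $\{\hat G_h\}$ be predictable and a.s.\ bounded. Put
\[
D_h=\hat G_hG^{-1}-I,\qquad \bar F=\sup_h\|\hat F_h\|,\qquad \nu_h=\hat F_h\hat V_h^{-1}\sum_{j<h}\hat F_j^\top w_j .
\]
Then, almost surely,
\begin{align}
|\hat F(\hat\theta-\theta)+\nu|_H&\le(2+\bar F)\bigl(\|\theta\|+|De|_H\bigr),\label{eq:gain}\\
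|\nu|_H^2&\le(\sigma^2d+o(1))\log H.\label{eq:noise}
\end{align}
Suppose in addition that $\{\xi_h\}$ is deterministic, that $\hat G_h$ is nonsingular and equals $\hat G_{h-1}$ for $h\notin\mathcal T$, and that $\limsup_h\|D_h\|<\varepsilon\le\frac14$ a.s. Then, for every fixed $N\succeq0$,
\begin{equation}\label{eq:sharp}
\limsup_{H\to\infty}\frac{\bigl|\,|\nu|_{H,N}^2-\sigma^2\mathcal C_H(N)\bigr|}{\log H}\le10\,\sigma^2d\,\|N\|\,\varepsilon,\qquad a.s.
\end{equation}
\end{theorem}

\begin{remark}
No excitation condition appears. By \eqref{eq:gain}, an error in $\hat G_h$ matters only through its product with the tracking error $e_h$. This is why consistency of $\hat G_h$, at any rate, will suffice.
\end{remark}

\section{Adaptive Incentive Design}\label{sec:design}
The last actions $u_i(T-1)$ do not affect $X$. Consequently $M$, $M^*$, $S$, $G$, $W$, and $\Pi$ are block diagonal with respect to $\mathcal U\oplus\mathcal U^\perp$, and both $U_h^*$ and the range of $\psi_h$ lie in $\mathcal U$. The algorithm uses only incentives $q_h\in\mathcal U$. In its description and analysis we therefore delete the coordinates of $\mathcal U^\perp$ from these matrices and from $\psi_h$, $q_h$, $e_h$, $w_h$, and $Y_h$. This does not change $\mathcal C_H$ or the relations between $e_h$, $Y_h$, and $\mathcal R(H)$ in \eqref{eq:red}. Theorem~\ref{thm:ls} holds in either space, with the same proof.

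Choose deterministic probing scales with
\[
0<\gamma_h\le h^{-\gamma}\ \text{ for some }\gamma>0,\qquad a_h:=\sum_{j\le h}\gamma_j^2\to\infty,
\]
and put $r_h=\log(3+a_h)$. The default choice is
\begin{equation}\label{eq:default}
\gamma_h=h^{-1/2}(\log(h+2))^{-1/4},\qquad\text{for which }a_h\sim2\sqrt{\log h}.
\end{equation}
The probing vector $v_h\in\mathcal U$ has independent uniform $\pm1$ coordinates. As in \cite{source}, it is $\mathcal F_{h-1}$-measurable and independent of
\[
\mathcal G_{h-1}=\sigma(\xi_1,\dots,\xi_h,\epsilon_1,\dots,\epsilon_{h-1},v_1,\dots,v_{h-1}).
\]
The gain is estimated by correlating the responses with the probes:
\begin{equation}\label{eq:iv}
\check G_1=I,\qquad \check G_{h+1}=\frac1{a_h}\sum_{j\le h}\gamma_jY_jv_j^\top ,
\end{equation}
with the convention that a singular value of $\check G_{h+1}$ is replaced by the matrix $I$.

The certainty-equivalent incentive is projected onto a closed ball $\mathcal P_h\subset\mathcal U$. There are two versions.

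\emph{Version A.} The ball $\mathcal P_h$ has center $0$ and radius $r_h$.

\emph{Version B (under Assumption~\ref{as:ctrl}).} Let $\check\theta_1=0$, and let $\check\theta_{h+1}$ minimize over $\vartheta\in\R^d$ the quadratic function
\begin{equation}\label{eq:pilot}
\|M_\vartheta-\check G_{h+1}^{-1}S\|_F^2+\Bigl\|\frac1h\sum_{j\le h}\bigl(q_j-\psi_j\vartheta-\check G_{h+1}^{-1}Y_j\bigr)\Bigr\|^2 .
\end{equation}
The ball $\mathcal P_h$ has radius $1/r_h$. Its center is the point of $\{\|q\|\le r_h\}$ nearest to $\psi_h\check\theta_h$.

\begin{algorithm}[htbp]
\caption{Incentive design with logarithmic regret}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\hat\theta_1=0$, $\hat V_1=I$, and $c_1=0$.
\FOR{$h=1,2,\dots$}
\STATE Observe $\xi_h$. Set $\hat G_h=\check G_h$ if $h\in\mathcal T$, and $\hat G_h=\hat G_{h-1}$ otherwise.
\STATE Compute $\bar q_h=\argmin_{q\in\mathcal P_h}\|\hat G_h(q-\psi_h\hat\theta_h)\|_W$ and $q_h=\bar q_h+\gamma_hv_h$.
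\STATE Announce the payments \eqref{eq:pay} for $(\xi_h,q_h,c_h)$, and observe $Z_h$.
\STATE Update \eqref{eq:rls} and \eqref{eq:iv}, and in Version B also \eqref{eq:pilot}. Set $c_{h+1}=2(\Pi q_h)^\top S^{-1}Y_h$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The offset $c_{h+1}$ cancels the estimated imbalance caused by $q_h$. It vanishes when $\Pi=0$.

\begin{lemma}\label{lem:iv}
Under Assumptions~\ref{as:ne}--\ref{as:state}, either version satisfies $\|\check G_h-G\|=O(r_h^2a_h^{-1/2})$ a.s. In particular, $\hat G_h\to G$ a.s.
\end{lemma}

Version B retains the other two conclusions of \cite{source}, namely consistent preference estimates and convergent trajectories.

\begin{theorem}\label{thm:cons}
Under Assumptions~\ref{as:ne}--\ref{as:ctrl}, Version B satisfies, almost surely,
\[
\|\check\theta_h-\theta\|=O(r_h^3a_h^{-1/2}),\qquad \|U_h-U_h^*\|+\|X_h-X_h^*\|\to0,
\]
and $q_h^*\in\mathcal P_h$ for all large $h$.
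\end{theorem}

The following is the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:ne}--\ref{as:state} hold, together with Assumption~\ref{as:ctrl} if Version B is used. Then Algorithm~\ref{alg} has the following properties almost surely.
\begin{enumerate}
\item[(a)] $H\mathcal R(H)=O(\log H+a_H)$. If $a_H=o(\log H)$, as in \eqref{eq:default}, then
\[
\mathcal R(H)\le\bigl(\sigma^2d\,\bar w+o(1)\bigr)\frac{\log H}{H}.
\]
\item[(b)] If $a_H=o(\log H)$ and $\{\xi_h\}$ is deterministic, then
\[
H\mathcal R(H)\le\sigma^2\mathcal C_H+o(\log H).
\]
\item[(c)] If $L\ge2$ and every $B_i$ has full column rank, then $\mathcal B(H)=0$ for every $H$. In all cases,
\[
\mathcal B(H)=O\bigl(\sqrt{\log\log H/H}\bigr).
\]
\end{enumerate}
\end{theorem}

For the converse, a \emph{policy} is any rule that selects the affine payments as measurable functions of the past observations and an independent random seed. It may use $\sigma$ and the whole sequence $\{\xi_h\}$, and it need not keep $q_h$ in $\mathcal U$. Let $\Theta$ be the open set of parameters with all $Q_i\succ0$, all $R_i\succ0$, and $\det M_\theta\ne0$. It contains all admissible parameters except a Lebesgue-null set.

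\begin{theorem}\label{thm:lower}
Let $\{\xi_h\}$ be deterministic and bounded, and let the $\epsilon_h$ be i.i.d.\ $\mathcal N(0,\sigma^2I)$. Fix a policy. The following hold for Lebesgue-almost every $\theta\in\Theta$.
\begin{enumerate}
\item[(a)] $H\mathcal R(H)\ge\sigma^2\mathcal C_H-o(\log H)$ almost surely.
\item[(b)] If
\begin{equation}\label{eq:nondeg}
\liminf_{H\to\infty}\frac1H\sum_{h\le H}\|\Pi\psi_h\theta\|^2>0,
\end{equation}
then the event that both $\mathcal R(H)\to0$ and $\mathcal B(H)=o(\sqrt{\log\log H/H})$ has probability zero.
\end{enumerate}
\end{theorem}

An exceptional set is unavoidable, because the full-information policy for one fixed $\theta$ has no regret at that $\theta$.

\begin{remark}\label{rem:const}
Suppose that some $B_i\ne0$. The columns of $\psi_h$ that multiply $\bar x_i$ are constant in $h$ and not all zero, so $\det V_{H+1}\ge cH$ for some $c>0$. By Lemma~\ref{lem:det}(a) below, $\mathcal C_H$ is then of exact order $\log H$. In the setting of Theorem~\ref{thm:lower}, Algorithm~\ref{alg} with \eqref{eq:default} therefore satisfies
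\[
\frac{H\mathcal R(H)}{\sigma^2\mathcal C_H}\to1\quad\text{a.s., for almost every }\theta .
\]
If $\xi_h$ is constant, then $F_h=F$, and a singular value decomposition gives $\mathcal C_H=\tr(WFF^\dagger)\log H+O(1)$. In this case \eqref{eq:nondeg} holds for almost every $\theta$ unless $\Pi\psi_1=0$. In particular, it does so when $L=1$.
\end{remark}

\begin{remark}
With \eqref{eq:default}, Theorem~\ref{thm:cons} gives only a logarithmic rate for the preferences. A planner who wants them faster can take $\gamma_h=h^{-\gamma}$ with $0<\gamma<\frac12$. Then $\mathcal R(H)=O(H^{-2\gamma})$ and $\|\check\theta_h-\theta\|=O(h^{-1/2+\gamma}\log^3h)$. The corresponding exponent in \cite[Thm.~2]{source} is $-1/2+2n\gamma$.
\end{remark}

\section{Proof of main results}\label{sec:proofs}
Statements about random quantities hold almost surely. The martingale estimates that we quote are collected in Lemma~\ref{lem:mart} of Appendix~\ref{app:mart}.

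\subsection{Proof of Theorem~\ref{thm:ls}}
Two lemmas are needed, both proved in Appendix~\ref{app:lem}. The first is deterministic, and its parts (a) and (b) are standard.

\begin{lemma}\label{lem:det}
Let $\{F_h\}$ be any sequence of matrices with $d$ columns and $\|F_h\|\le\bar F$. Define $V_h$ and $\mathcal C_H(N)$ from it as in \eqref{eq:bench}, and put
\[
\ell_h=\tr(F_hV_h^{-1}F_h^\top),\qquad K_h=(I+F_hV_h^{-1}F_h^\top)^{-1}\succeq(1+\bar F^2)^{-1}I .
\]
\begin{enumerate}
\item[(a)] $\ell_h\to0$, and $\sum_{h\le H}\ell_h=\log\det V_{H+1}+o(\log H)\le(d+o(1))\log H$.
\item[(b)] $V_h^{-1}-V_{h+1}^{-1}=V_h^{-1}F_h^\top K_hF_hV_h^{-1}$. For any vectors $b$ and $\delta_j$, the sequence $z_h=V_h^{-1}(b+\sum_{j<h}F_j^\top\delta_j)$ satisfies
\begin{equation}\label{eq:energy}
\sum_{h\le H}\|\delta_h-F_hz_h\|_{K_h}^2\le\|b\|^2+|\delta|_H^2 .
\end{equation}
\item[(c)] Let $\mathcal C_H'(N)$ be formed from $F_h'=(I+D_h)F_h$, where $\limsup_h\|D_h\|<\varepsilon\le\frac14$. Then
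\[
|\mathcal C_H'(N)-\mathcal C_H(N)|\le(10d\|N\|\varepsilon+o(1))\log H .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:sn}
Let $\{\psi_h\}$ be deterministic and bounded, and put $\Psi_h=I+\sum_{j<h}\psi_j^\top\psi_j$. Let $\{\omega_h\}$ be adapted vectors with conditional mean zero and $\sup_h\E[\|\omega_h\|^\beta\mid\mathcal F_{h-1}]<\infty$, where $\beta>2$. Then, for every $\alpha\in(2/\beta,1)$,
\[
\Bigl\|\sum_{j<h}\psi_j^\top\omega_j\Bigr\|_{\Psi_h^{-1}}^2=O\bigl((\log h)^\alpha\bigr).
\]
\end{lemma}

\pf{Theorem~\ref{thm:ls}}
In this proof $\ell_h$, $K_h$, and $\hat{\mathcal C}_H(N)$ are formed from the sequence $\{\hat F_h\}$.

Step 1: The effect of the gain error. By \eqref{eq:red},
\[
\hat G_hq_h-Y_h=\hat F_h\theta+D_he_h-w_h .
\]
Summing \eqref{eq:rls} gives
\[
\hat F_h(\hat\theta_h-\theta)+\nu_h=\hat F_hz_h,\qquad z_h=\hat V_h^{-1}\Bigl(-\theta+\sum_{j<h}\hat F_j^\top D_je_j\Bigr).
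\]
By \eqref{eq:energy}, $|De-\hat Fz|_H\le(1+\bar F)(\|\theta\|+|De|_H)$. The triangle inequality gives \eqref{eq:gain}.

Step 2: The unweighted noise term. Apply \eqref{eq:energy} with $b=0$ and $\delta=w$, and expand the squares:
\[
\sum_{h\le H}\nu_h^\top K_h\nu_h\le2\sum_{h\le H}\nu_h^\top K_hw_h+\sum_{h\le H}w_h^\top(I-K_h)w_h .
\]
Since $K_h\to I$, the left side is $|\nu|_H^2+o(|\nu|_H^2)+O(1)$. Both $\nu_h$ and $K_h$ are predictable, so the first sum on the right is $o(|\nu|_H^2)+O(1)$ by Lemma~\ref{lem:mart}(a). Next, $I-K_h\succeq0$ has trace at most $\ell_h$. Lemma~\ref{lem:mart}(b), applied with $p=\beta/2$ to the entries of $w_hw_h^\top-\sigma^2I$, bounds the last sum by $\sigma^2\sum_{h\le H}\ell_h+o(\log H)$. Lemma~\ref{lem:det}(a) now gives \eqref{eq:noise}.

Step 3: The weighted noise term. Assume the additional hypotheses, fix $\alpha\in(2/\beta,1)$, and put $s_h=\sum_{j<h}\hat F_j^\top w_j$. The inverses $\hat G_h^{-1}$ are bounded, so $\hat V_h^{-1}\preceq C\Psi_h^{-1}$ for a finite random $C$. Lemma~\ref{lem:sn} with $\omega_h=\hat G_h^\top w_h$ gives
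\begin{equation}\label{eq:sn}
\|s_h\|_{\hat V_h^{-1}}^2=O\bigl((\log h)^\alpha\bigr).
\end{equation}
Let $\Xi_h=s_hs_h^\top-\sigma^2\hat V_h$ and $\Omega_h=\hat V_h^{-1}\hat F_h^\top N\hat F_h\hat V_h^{-1}$. Then
\[
|\nu|_{H,N}^2-\sigma^2\hat{\mathcal C}_H(N)=\sum_{h\le H}\tr(\Omega_h\Xi_h).
\]
Let $\tau<\tau'$ be consecutive elements of $\mathcal T$. For $\tau\le h<\tau'$, put $\Sigma_h=\sum_{h<k<\tau'}\Omega_k$. This matrix is $\mathcal F_{\tau-1}$-measurable, because $\hat F_k=\hat G_\tau\psi_k$ on the block and $\psi_k$ is deterministic. By Lemma~\ref{lem:det}(b), $\Omega_k\preceq c(\hat V_k^{-1}-\hat V_{k+1}^{-1})$ with $c=\|N\|(1+\bar F^2)$. Hence
\begin{equation}\label{eq:tail}
0\preceq\Sigma_h\preceq c\hat V_{h+1}^{-1},\qquad 0\preceq\Omega_h+\Sigma_h\preceq c\hat V_h^{-1}.
\end{equation}
For $\tau\le k<\tau'$, summation by parts gives
\[
\sum_{h=\tau}^k\tr(\Omega_h\Xi_h)=\tr\bigl((\Omega_\tau+\Sigma_\tau)\Xi_\tau\bigr)-\tr(\Sigma_k\Xi_{k+1})+\sum_{h=\tau}^k\tr\bigl(\Sigma_h(\Xi_{h+1}-\Xi_h)\bigr).
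\]
Add these identities over the $O(\log\log H)$ blocks that meet $[1,H]$, stopping the last one at $H$. By \eqref{eq:sn} and \eqref{eq:tail}, the boundary terms total $O((\log H)^\alpha\log\log H)=o(\log H)$. The remaining terms equal
\[
2\sum_{h\le H}(\hat F_h\Sigma_hs_h)^\top w_h+\sum_{h\le H}\tr\bigl(\hat F_h\Sigma_h\hat F_h^\top(w_hw_h^\top-\sigma^2I)\bigr).
\]
By \eqref{eq:sn} and \eqref{eq:tail},
\[
\sum_{h\le H}\|\hat F_h\Sigma_hs_h\|^2\le c^2\sum_{h\le H}\ell_h\|s_h\|_{\hat V_h^{-1}}^2=O\bigl((\log H)^{1+\alpha}\bigr).
\]
Since $\alpha<1$, the first sum is $o(\log H)$ by Lemma~\ref{lem:mart}(a). Since $\|\hat F_h\Sigma_h\hat F_h^\top\|\le c\ell_h$, the second is $o(\log H)$ by Lemma~\ref{lem:mart}(b). Thus $|\nu|_{H,N}^2=\sigma^2\hat{\mathcal C}_H(N)+o(\log H)$. Finally, $\hat F_h=(I+D_h)F_h$, so Lemma~\ref{lem:det}(c) gives \eqref{eq:sharp}.\done

\subsection{Proof of Theorem~\ref{thm:cons}}
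\pf{Lemma~\ref{lem:iv}}
In both versions $\|\bar q_j\|\le2r_j$, and $\{q_j^*\}$ is bounded. By \eqref{eq:red},
\[
\sum_{j\le h}\gamma_jY_jv_j^\top-a_hG=\sum_{j\le h}\gamma_jG(\bar q_j-q_j^*)v_j^\top+\sum_{j\le h}\gamma_j^2G(v_jv_j^\top-I)+\sum_{j\le h}\gamma_jw_jv_j^\top .
\]
The first two sums on the right are martingale transforms for $\{\mathcal G_j\}$, and the third is one for $\{\mathcal F_j\}$. In each entry the squared coefficients sum to $O(r_h^2a_h)$. By Lemma~\ref{lem:mart}(a), the right side is $O(r_h^2a_h^{1/2})$. Divide by $a_h$. Since $G$ is nonsingular, the replacement by $I$ occurs only finitely often. Since $\mathcal T$ is infinite, $\hat G_h\to G$.\done

\pf{Theorem~\ref{thm:cons}}
We first show that $\vartheta\mapsto(M_\vartheta,\psi(\xi)\vartheta)$ is injective for every $\xi$. Suppose that $\vartheta=(R_i,Q_i,\bar x_i)_i$ is mapped to zero. For $0\le j,k\le T-2$, the block of $\Gamma_i^\top\bar Q_i\Gamma_i+\bar R_i$ at times $(T-2-j,\,T-2-k)$ is
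\[
M_{jk}^{(i)}=\sum_{l=0}^{\min(j,k)}(A^{j-l}B_i)^\top Q_iA^{k-l}B_i+1_{\{j=k\}}R_i .
\]
For $1\le j,k\le n$ it follows that
\[
(A^jB_i)^\top Q_iA^kB_i=M_{jk}^{(i)}-M_{j-1,k-1}^{(i)}=0 .
\]
The matrix $[AB_i,\dots,A^nB_i]$ has rank $n$, so $Q_i=0$ and then $R_i=0$. The equation $\psi(\xi)\vartheta=0$ now says that $\sum_{l\le j}(A^lB_i)^\top\bar x_i=0$ for $0\le j\le T-2$. Controllability gives $\bar x_i=0$.

The linear map underlying \eqref{eq:pilot} is this one, with $\xi=h^{-1}\sum_{j\le h}\xi_j$. By compactness, its smallest singular value is bounded below uniformly in $h$. So $\|\check\theta_{h+1}-\theta\|$ is at most a constant times the norm of the two residuals in \eqref{eq:pilot} at $\vartheta=\theta$. These residuals are
\[
(G^{-1}-\check G_{h+1}^{-1})S\qquad\text{and}\qquad
(G^{-1}-\check G_{h+1}^{-1})\frac1h\sum_{j\le h}e_j-\check G_{h+1}^{-1}\frac1h\sum_{j\le h}w_j .
\]
Here $\|e_j\|=O(r_j)$. By Lemma~\ref{lem:mart}(a) and $a_h\le h$, the average of the $w_j$ is $O(h^{-1/2}\log h)=O(r_ha_h^{-1/2})$. Lemma~\ref{lem:iv} now gives the stated rate.

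That rate is $o(1/r_h)$. Hence, for large $h$, the ball $\mathcal P_h$ is centered at $\psi_h\check\theta_h$ and contains $q_h^*$. Then $\|q_h-q_h^*\|\le2/r_h+\gamma_h\|v_h\|\to0$, and the trajectories converge by \eqref{eq:red}.\done

\subsection{Proof of Theorem~\ref{thm:main}}
In either version, $q_h^*\in\mathcal P_h$ for all large $h$. Projection onto a convex set is nonexpansive in the inner-product norm that defines it. Therefore, for large $h$,
\[
\|\hat G_h(\bar q_h-q_h^*)\|_W\le\|\hat F_h(\hat\theta_h-\theta)\|_W .
\]
Moreover,
\[
e_h=(I+D_h)^{-1}\hat G_h(\bar q_h-q_h^*)+\gamma_hGv_h,
\]
and $D_h\to0$ by Lemma~\ref{lem:iv}. Fix $\varepsilon\in(0,\frac14]$. The triangle inequality gives
\[
|e|_{H,W}\le(1+\varepsilon)\,|\hat F(\hat\theta-\theta)|_{H,W}+O(\sqrt{a_H}).
\]
Since $D_h\to0$ and $W\succ0$, inequality \eqref{eq:gain} gives
\[
|\hat F(\hat\theta-\theta)|_{H,W}\le|\nu|_{H,W}+\varepsilon|e|_{H,W}+O(1).
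\]
Combining the two bounds,
\begin{equation}\label{eq:loop}
(1-\varepsilon-\varepsilon^2)\sqrt{H\mathcal R(H)}\le(1+\varepsilon)\,|\nu|_{H,W}+O(\sqrt{a_H}).
\end{equation}
Part (a) follows from \eqref{eq:loop}, \eqref{eq:noise}, and $\|W\|\le\bar w$ on letting $\varepsilon\downarrow0$. For deterministic states, \eqref{eq:sharp} holds with every $\varepsilon$, so $|\nu|_{H,W}^2=\sigma^2\mathcal C_H+o(\log H)$. Since $\mathcal C_H=O(\log H)$, part (b) follows in the same way.

If $\Pi=0$, then $c_h=0$, and \eqref{eq:total} vanishes in every season. In general, \eqref{eq:total} and the definition of $c_{h+1}$ give
\[
H\mathcal B(H)=-2(\Pi q_H)^\top S^{-1}e_H+2\sum_{h<H}(\Pi q_h^*)^\top S^{-1}w_h+2\sum_{h<H}\bigl(\Pi(q_h-q_h^*)\bigr)^\top S^{-1}w_h .
\]
The first term is $O(r_H^2)=O(\log^2H)$. The second is $O(\sqrt{H\log\log H})$ by Lemma~\ref{lem:mart}(c). By part (a) and $\gamma_h\le h^{-\gamma}$, we have $|q-q^*|_H^2=O(H^{1-\gamma'})$ for some $\gamma'>0$. The third term is therefore $o(\sqrt H)$ by Lemma~\ref{lem:mart}(a). This proves (c).\done

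\subsection{Proof of Theorem~\ref{thm:lower}}
We return to the full action space. Let $\PP_\theta$ be the law of the seed and the observations, and let $\mathcal F_H$ be generated by the seed and $Z_1,\dots,Z_H$. On this space $q_h$ is a fixed predictable function that does not depend on $\theta$. Write $e_h(\vartheta)=G_\vartheta(q_h-\psi_h\vartheta)$, $e_h=e_h(\theta)$, and
\[
\mathcal E_H=|e|_H^2+\log H .
\]
For a predictable sequence $\mu$, let $\mathbb Q_\mu$ be the law with the same seed under which $Z_h$ is conditionally $\mathcal N(Z_h^*+J^\top\mu_h,\sigma^2I)$. By \eqref{eq:red}, $\PP_\vartheta=\mathbb Q_{e(\vartheta)}$. Since $JJ^\top=I$, on $\mathcal F_H$ we have
\begin{equation}\label{eq:lr}
\sigma^2\log\frac{d\mathbb Q_\mu}{d\PP_\theta}=\sum_{h\le H}(\mu_h-e_h)^\top w_h-\frac12|\mu-e|_H^2 .
\end{equation}
The next lemma limits how well the planner can predict its own tracking error.

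\begin{lemma}\label{lem:riss}
Let $\mu$ be a predictable sequence that does not depend on $\theta$. For almost every $\theta\in\Theta$, $\PP_\theta$-almost surely,
\[
|e-\mu|_H^2\ge\sigma^2\mathcal C_H(I)-o(\mathcal E_H).
\]
\end{lemma}

\pf{Lemma~\ref{lem:riss}}
For a closed ball $\mathcal O\subset\Theta$ with rational center and radius, let $\bar\PP$ be the uniform mixture of $\PP_\vartheta$ over $\mathcal O$. The densities $d\mathbb Q_\mu/d\bar\PP$ on $\mathcal F_H$ form a nonnegative $\bar\PP$-martingale. They are therefore bounded $\bar\PP$-a.s., and hence $\PP_\theta$-a.s.\ for almost every $\theta\in\mathcal O$. Fix a $\theta$ that has this property for every such ball containing it. Given $\varepsilon>0$, choose $\mathcal O\ni\theta$ so small that $\|G_\vartheta G^{-1}-I\|\le\varepsilon$ on $\mathcal O$.

For $\vartheta=\theta+\delta\in\mathcal O$, put
\[
\Delta_h=e_h(\vartheta)-e_h=(G_\vartheta G^{-1}-I)e_h-G_\vartheta\psi_h\delta .
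\]
The following estimates are uniform in $\vartheta\in\mathcal O$. The inequality $\|x-y\|^2\ge\frac12\|y\|^2-\|x\|^2$ gives, for some $c>0$,
\[
|\Delta|_H^2\ge c\|\delta\|_{\Psi_{H+1}}^2-\varepsilon^2|e|_H^2-O(1).
\]
By Lemma~\ref{lem:mart}(a), $\sum_{h\le H}w_he_h^\top=o(\mathcal E_H)$. Let $\omega_h^{jk}$ be the vector that has the $j$th entry of $w_h$ in position $k$ and zeros elsewhere. By Lemma~\ref{lem:sn},
\[
\Bigl|\sum_{h\le H}w_h^\top G_\vartheta\psi_h\delta\Bigr|
=\Bigl|\sum_{j,k}(G_\vartheta)_{jk}\,\delta^\top\sum_{h\le H}\psi_h^\top\omega_h^{jk}\Bigr|
\le\|\delta\|_{\Psi_{H+1}}\,o(\sqrt{\log H})\le\frac c4\|\delta\|_{\Psi_{H+1}}^2+o(\log H).
\]
Substitution in \eqref{eq:lr} yields
\[
\sigma^2\log\frac{d\PP_\vartheta}{d\PP_\theta}\le-\frac c4\|\delta\|_{\Psi_{H+1}}^2+\frac{\varepsilon^2}2|e|_H^2+o(\mathcal E_H).
\]
Exponentiate, average over $\mathcal O$, and bound the result by a Gaussian integral over $\R^d$:
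\[
\sigma^2\log\frac{d\bar\PP}{d\PP_\theta}\le-\frac{\sigma^2}2\log\det\Psi_{H+1}+\frac{\varepsilon^2}2|e|_H^2+o(\mathcal E_H).
\]
On the other hand, \eqref{eq:lr} and Lemma~\ref{lem:mart}(a) give
\[
\sigma^2\log\frac{d\mathbb Q_\mu}{d\PP_\theta}\ge-\frac{1+\varepsilon}2|e-\mu|_H^2-O(1).
\]
Since $d\mathbb Q_\mu/d\bar\PP$ is bounded, we conclude that
\[
(1+\varepsilon)|e-\mu|_H^2\ge\sigma^2\log\det\Psi_{H+1}-\varepsilon^2|e|_H^2-o(\mathcal E_H).
\]
The matrices $V_h$ and $\Psi_h$ are bounded by constant multiples of each other. By Lemma~\ref{lem:det}(a), $\log\det\Psi_{H+1}=\mathcal C_H(I)+o(\log H)=O(\log H)$. Letting $\varepsilon\downarrow0$ completes the proof.\done

\pf{Theorem~\ref{thm:lower}(a)}
For a nonsingular rational matrix $G_0$, run the estimator \eqref{eq:rls} with $\hat G_h=G_0$ on the data generated by the policy. Put
\[
\hat e_h=G_0(q_h-\psi_h\hat\theta_h),\qquad \mu_h=\bigl(I-W/\|W\|\bigr)\hat e_h .
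\]
These predictable sequences do not depend on $\theta$. Fix $\theta$ outside the countably many null sets that Lemma~\ref{lem:riss} assigns to them. Given $\varepsilon\in(0,\frac14]$, choose $G_0$ such that $D=G_0G^{-1}-I$ has norm below $\varepsilon$. Below, $C$ denotes constants that do not depend on $\varepsilon$.

Let $\rho_h=e_h-\hat e_h=\hat F_h(\hat\theta_h-\theta)-De_h$. By \eqref{eq:gain}, $|\rho+\nu|_H\le C(1+\varepsilon|e|_H)$. Together with \eqref{eq:noise} and \eqref{eq:sharp}, this shows that for $N\in\{I,W\}$ and all large $H$,
\begin{equation}\label{eq:rho}
\bigl|\,|\rho|_{H,N}^2-\sigma^2\mathcal C_H(N)\bigr|\le C\varepsilon\mathcal E_H .
\end{equation}
Now $e_h-\mu_h=\rho_h+W\hat e_h/\|W\|$ and $W^2\preceq\|W\|W$. Hence
\[
\|W\|\bigl(\|e_h-\mu_h\|^2-\|\rho_h\|^2\bigr)\le2\rho_h^\top W\hat e_h+\|\hat e_h\|_W^2=\|e_h\|_W^2-\|\rho_h\|_W^2 .
\]
Sum over $h\le H$. By Lemma~\ref{lem:riss} and \eqref{eq:rho} with $N=I$, the left side is eventually at least $-C\varepsilon\mathcal E_H$. Using \eqref{eq:rho} with $N=W$ on the right, we obtain
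\[
H\mathcal R(H)\ge\sigma^2\mathcal C_H-C\varepsilon\mathcal E_H .
\]
Since $\mathcal E_H\le H\mathcal R(H)/\lambda_{\min}(W)+\log H$, this gives
\[
(1+C\varepsilon)H\mathcal R(H)\ge\sigma^2\mathcal C_H-C\varepsilon\log H .
\]
Finally, $\mathcal C_H=O(\log H)$ and $\varepsilon$ is arbitrary.\done

\pf{Theorem~\ref{thm:lower}(b)}
We may assume $\Pi\ne0$. The idea is that a small net budget would provide an impossibly accurate estimate of one preference coordinate.

Step 1: A one-parameter family. Fix $\theta\in\Theta$, and define $\theta(\lambda)$ for $\lambda\in[0,2]$ as follows. If $L=1$, let $\theta(\lambda)=\theta/(1+\lambda)$ and $\mathsf K=M_\theta^{-1}\succ0$. If $L\ge2$, replace each $R_i^{-1}$ by $R_i^{-1}+\lambda\Pi_i$, keep $Q_i$ and $\bar x_i$, and let $\mathsf K=\Pi$.

In both cases, $U$ solves \eqref{eq:foc} for $\theta$ if and only if $U+\lambda\mathsf Kq$ solves it for $\theta(\lambda)$. For $L=1$ this follows by multiplying \eqref{eq:foc} by $1+\lambda$. For $L\ge2$, write \eqref{eq:foc} as
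\[
u_i=\bar R_i^{-1}\bigl[q_i-\Gamma_i^\top(\bar Q_iX-\mathbf 1_T\otimes\bar x_i)\bigr]
\]
and use $\Gamma_i(I_T\otimes\Pi_i)=0$ and its transpose. In particular the equilibrium remains unique, so $\theta(\lambda)\in\Theta$.

By the definition of $q$, and again by $\Gamma\Pi=0$ when $L\ge2$, this shift of $U$ changes the total payment by $-2\lambda q^\top\mathsf Kq$. Under $\theta(\lambda)$ we therefore have
\[
H\mathcal B(H)=b_H-2\lambda g_H,\qquad g_H=\sum_{h\le H}q_h^\top\mathsf Kq_h,
\]
where $b_H$ and $g_H$ are $\mathcal F_H$-measurable functions that do not depend on $\lambda$. Put $\hat\lambda_H=b_H/(2g_H)$, with $\hat\lambda_H=0$ if $g_H=0$.

Step 2: Reduction to estimation. Call a parameter \emph{bad} if it satisfies \eqref{eq:nondeg} and gives the event in (b) positive probability. The bad set is Borel. The curves $\theta(\cdot)$ lie on rays if $L=1$. If $L\ge2$, they lie on parallel lines in the coordinates $(R_i^{-1},Q_i,\bar x_i)_i$. By Fubini's theorem, it suffices to show for each $\theta$ that $\theta(\lambda)$ is bad only for a null set of $\lambda\in[0,1]$.

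Suppose otherwise, and let $\mathbb M(d\lambda,d\omega)=d\lambda\,\PP_{\theta(\lambda)}(d\omega)$, $\lambda\in[0,2]$. For a bad $\theta(\lambda)$, on the event in (b), we have $|q-\psi\theta(\lambda)|_H^2=o(H)$. Hence $|q|_H^2=O(H)$, and \eqref{eq:nondeg} gives $\liminf g_H/H>0$. Thus there is a constant $C_0>0$ such that, on a set of positive $\mathbb M$-measure,
\[
\lambda\le1,\qquad |S\mathsf Kq|_H^2\le C_0\sigma^2H\ \text{ for all }H,\qquad \hat\lambda_H-\lambda=o\bigl(\sqrt{\log\log H/H}\bigr).
\]
Put $H_k=25^k$ and $t_k=\sqrt{\log k/(16C_0H_k)}$. There are then $k_0$ and $p>0$ such that, for all $k\ge k_0$, we have $4t_k\le t_{k-1}\le1$ and $\mathbb M(E_k)\ge p$, where
\[
E_k=\Bigl\{\lambda\le1,\ \ |S\mathsf Kq|_{H_k}^2\le C_0\sigma^2H_k,\ \ |\hat\lambda_{H_j}-\lambda|\le t_j\text{ for }k_0\le j\le k\Bigr\}.
\]

Step 3: Disjoint translates. Let $E_k'=\{(\lambda+4t_k,\omega):(\lambda,\omega)\in E_k\}$. On $E_k'$,
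\[
|\hat\lambda_{H_k}-\lambda|\ge3t_k,\qquad |\hat\lambda_{H_j}-\lambda|\le2t_j\quad(k_0\le j<k).
\]
So the sets $E_k'$ are disjoint, and $\sum_k\mathbb M(E_k')\le2$.

Fix $\lambda\le1$, let $\lambda'=\lambda+4t_k$, and let $E\in\mathcal F_{H_k}$ be the section of $E_k$ at $\lambda$. Let $\Lambda$ be the density of $\PP_{\theta(\lambda)}$ with respect to $\PP_{\theta(\lambda')}$ on $\mathcal F_{H_k}$. By \eqref{eq:lr} with $\Delta_h=-4t_kS\mathsf Kq_h$,
\[
\Lambda^2=\exp\Bigl(\sigma^{-2}\sum_{h\le H_k}\bigl(2\Delta_h^\top w_h-2\|\Delta_h\|^2\bigr)\Bigr)\exp\bigl(\sigma^{-2}|\Delta|_{H_k}^2\bigr).
\]
The first factor is again a density of the form \eqref{eq:lr}, so it has mean one under $\PP_{\theta(\lambda')}$. On $E$ the second factor is at most $\exp(16t_k^2C_0H_k)=k$. The Cauchy--Schwarz inequality gives
\[
\PP_{\theta(\lambda)}(E)^2\le k\,\PP_{\theta(\lambda')}(E).
\]
Integrating over $\lambda\in[0,1]$ and using Jensen's inequality, we get $\mathbb M(E_k')\ge p^2/k$. These bounds have an infinite sum, a contradiction.\done

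\section{Examples}\label{sec:ex}
\textbf{A pollution game.} Take the matrices and costs of the three-country example in \cite{source}, without its constant inflow term. There $n=2$, $m=1$, $L=3$, and all $B_i$ are nonzero, so $d=18$ and $\Pi=0$. The social weights give $\bar w=3$. Up to iterated logarithms, \eqref{eq:old} bounds the cumulative regret by $O(H^{4/5})$ and the cumulative net budget by $O(H^{9/10})$. Theorem~\ref{thm:main} bounds the cumulative regret by $(54\sigma^2+o(1))\log H$, and the net budget is zero in each season.

\textbf{A closed-form constant.} Let $n=m=1$ and $T=2$, let the initial state be constant, and let $b=(B_1,\dots,B_L)^\top$ have nonzero entries. The columns of $\psi_h$ that multiply the $\bar x_i$ span $\mathcal U=\R^L$, so $FF^\dagger=I$ on $\mathcal U$. There $S^2=I+bb^\top$ and $M^*=Q^*bb^\top+\diag_i\{R_i^*\}$. By Remark~\ref{rem:const}, the optimal cumulative regret under Gaussian noise is asymptotic to
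\[
\sigma^2\Bigl(\sum_iR_i^*+\frac{\sum_i(Q^*-R_i^*)B_i^2}{1+\sum_iB_i^2}\Bigr)\log H .
\]

\section{Concluding remarks}\label{sec:end}
Unknown preferences in LQ dynamic games cost the planner a logarithmic cumulative regret. With several agents and no redundant inputs, they cause no budget imbalance. The regret guarantees are asymptotic, and finite-time bounds are not addressed here. The leading term is proved optimal for deterministic initial states and Gaussian noise. When each season starts from the final state of the previous one, Theorem~\ref{thm:main}(a) and (c) still apply if the states stay bounded. The initial states then carry noiseless information about earlier actions, so the optimal regret may be smaller.

\begin{thebibliography}{99}
\bibitem{source} L.~Zhang, Y.~Li, G.~Vasileiou, L.~Xie, and S.~Zhang, ``Adaptive incentive design for linear-quadratic dynamic games: No-regret social coordination,'' arXiv:2610.13448, 2026.
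\bibitem{vzz1} G.~Vasileiou, L.~Zhang, and S.~Zhang, ``Adaptive incentive design with regret minimization,'' arXiv:2604.05977, 2026.
\bibitem{vzz2} G.~Vasileiou, L.~Zhang, and S.~Zhang, ``A no-regret framework for adaptive incentive design,'' arXiv:2606.02529, 2026.
\bibitem{gbb} A.~G\"u\c{c}l\"u, S.~Bose, and T.~Ba\c{s}ar, ``Learning under bounded manipulation for quadratic incentive design,'' arXiv:2611.26736, 2026.
\bibitem{lr} T.~L. Lai and H.~Robbins, ``Adaptive design and stochastic approximation,'' \emph{Ann. Statist.}, vol.~7, pp. 1196--1221, 1979.
\bibitem{weisa} C.~Z. Wei, ``Multivariate adaptive stochastic approximation,'' \emph{Ann. Statist.}, vol.~15, pp. 1115--1130, 1987.
\bibitem{lwstr} T.~L. Lai and C.~Z. Wei, ``Asymptotically efficient self-tuning regulators,'' \emph{SIAM J. Control Optim.}, vol.~25, pp. 466--481, 1987.
\bibitem{jtz} L.~Jia, L.~Tong, and Q.~Zhao, ``An online learning approach to dynamic pricing for demand response,'' arXiv:1404.1325, 2014.
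\bibitem{lw82} T.~L. Lai and C.~Z. Wei, ``Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems,'' \emph{Ann. Statist.}, vol.~10, pp. 154--166, 1982.
\bibitem{weipred} C.~Z. Wei, ``Adaptive prediction by least squares predictors in stochastic regression models with applications to time series,'' \emph{Ann. Statist.}, vol.~15, pp. 1667--1682, 1987.
\bibitem{hk} B.~Hassibi and T.~Kailath, ``$H^\infty$ bounds for least-squares estimators,'' \emph{IEEE Trans. Autom. Control}, vol.~46, no.~2, 2001.
\bibitem{riss} J.~Rissanen, ``Stochastic complexity and modeling,'' \emph{Ann. Statist.}, vol.~14, pp. 1080--1100, 1986.
\bibitem{dawid} A.~P. Dawid, ``Statistical theory: The prequential approach,'' \emph{J. Roy. Statist. Soc. Ser. A}, vol.~147, pp. 278--292, 1984.
\bibitem{pp} W.~Ploberger and P.~C.~B. Phillips, ``Empirical limits for time series econometric models,'' \emph{Econometrica}, vol.~71, pp. 627--673, 2003.
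\bibitem{agv} C.~d'Aspremont and L.-A. G\'erard-Varet, ``Incentives and incomplete information,'' \emph{J. Public Econ.}, vol.~11, pp. 25--45, 1979.
\bibitem{yan} Y.~Yan, M.~Ye, H.~Ishii, and T.~Hayakawa, ``Incentive mechanisms for welfare maximization under individual rationality in noncooperative dynamical systems,'' arXiv:2610.30718, 2026.
\bibitem{chow} Y.~S. Chow, ``Local convergence of martingales and the law of large numbers,'' \emph{Ann. Math. Statist.}, vol.~36, pp. 552--558, 1965.
\bibitem{wei85} C.~Z. Wei, ``Asymptotic properties of least-squares estimates in stochastic regression models,'' \emph{Ann. Statist.}, vol.~13, pp. 1498--1508, 1985.
\end{thebibliography}

\appendices
\section{}\label{app:lem}
\pf{Proposition~\ref{prop:bb}}
The choice of $p_i^u$ makes the effective incentive equal to $q$. The total payment is affine in $U$ and equals $c$ at $U^*$. Its gradient in $u_j$ is
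\[
\Gamma_j^\top\sum_ip_i^x+p_j^u=\Gamma_j^\top\sum_{i\ne j}p_i^x-2q_j .
\]
This proves the claim for $L=1$. For $L\ge2$ we have $\sum_{i\ne j}p_i^x=2(\Gamma_j^\top)^\dagger q_j$. The gradient is therefore $-2$ times the orthogonal projection of $q_j$ onto
\[
\ker\Gamma_j=\{u:B_ju(t)=0\text{ for }t\le T-2\}.
\]
Since $q_j(T-1)=0$, this projection is $(I_T\otimes\Pi_j)q_j$.\done

\pf{Lemma~\ref{lem:red}}
Subtracting the definition of $\psi_h\theta$ from \eqref{eq:foc} gives $M(U_h-U_h^*)=q_h-\psi_h\theta$, which is the first identity. The second follows from $X_h-X_h^*=\Gamma(U_h-U_h^*)$. The relation $JJ^\top=I$ gives the third identity and the properties of $w_h$. The last identity is the exact quadratic expansion of $\Phi(\xi_h,\cdot)$ about its minimizer.\done

\pf{Lemma~\ref{lem:det}}
(a) The matrices $V_h^{-1}$ decrease to a limit $P\succeq0$, and
\[
\sum_{h\le H}\tr(F_hPF_h^\top)\le\tr(PV_{H+1})\le d .
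\]
Hence $\tr(F_hPF_h^\top)\to0$, and the boundedness of $F_h$ gives $\ell_h\to0$. Since $\det V_{h+1}=\det V_h\det(I+F_hV_h^{-1}F_h^\top)$,
\[
\log(1+\ell_h)\le\log\det V_{h+1}-\log\det V_h\le\ell_h .
\]
Sum over $h$, and use $\ell_h\to0$ and $\log\det V_{H+1}\le d\log(1+H\bar F^2)$.

(b) The first claim is the Woodbury identity. Consider
\[
\min_z\ \|z-z_h\|_{V_h}^2+\|\delta_h-F_hz\|^2 .
\]
Completing the square in $z$ shows that the minimum is $\|z_h\|_{V_h}^2+\|\delta_h\|^2-\|z_{h+1}\|_{V_{h+1}}^2$. Completing it in $z-z_h$ shows that the minimum is $\|\delta_h-F_hz_h\|_{K_h}^2$. Summing this equality over $h$ gives \eqref{eq:energy}.

(c) We first check that replacing finitely many terms of a sequence by zero changes $\mathcal C_H(N)$ by $O(1)$. Let $\tilde F_h$ and $\tilde V_h$ belong to the modified sequence. Then $\tilde V_h\preceq V_h\preceq\tilde V_h+cI$ for some $c$, so
\[
0\preceq\tilde V_h^{-1}-V_h^{-1}\preceq c\tilde V_h^{-2}.
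\]
Taking traces in (b) gives $\sum_h\tr(\tilde F_h\tilde V_h^{-2}\tilde F_h^\top)\le(1+\bar F^2)d$, which proves the claim.

We may thus assume $\|D_h\|\le\varepsilon$ for all $h$. Then $(1-\varepsilon)^2V_h\preceq V_h'\preceq(1+\varepsilon)^2V_h$, and so
\[
-4\varepsilon V_h^{-1}\preceq(V_h')^{-1}-V_h^{-1}\preceq4\varepsilon V_h^{-1}.
\]
Also $\|(I+D_h)^\top N(I+D_h)-N\|\le3\varepsilon\|N\|$. The $h$th terms of the two sums therefore differ by at most
\[
\bigl(4\varepsilon(1+\varepsilon)^2+3\varepsilon\bigr)\|N\|\ell_h\le10\varepsilon\|N\|\ell_h .
\]
Part (a) completes the proof.\done

\pf{Lemma~\ref{lem:sn}}
Multiply $\omega_h$ by the predictable indicator of $\{\E[\|\omega_h\|^\beta\mid\mathcal F_{h-1}]\le\kappa\}$, and let $\kappa$ run through the integers. This reduces the claim to the case in which the conditional moments are bounded by a constant $\kappa$.

Put $s_h=\sum_{j<h}\psi_j^\top\omega_j$ and $I_k=\{h:2^{k-1}\le\det\Psi_h<2^k\}$ for $k\ge1$. If $h\le h'$ both lie in $I_k$, then $\Psi_h\preceq\Psi_{h'}$ and the determinants differ by a factor below two. Hence $\Psi_h^{-1}\preceq2\Psi_{h'}^{-1}$. The Burkholder--Davis--Gundy and Minkowski inequalities give
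\[
\E\max_{h\le h'}\|\Psi_{h'}^{-1/2}s_h\|^\beta\le C_\beta\,\kappa\Bigl(\sum_{j<h'}\tr(\psi_j\Psi_{h'}^{-1}\psi_j^\top)\Bigr)^{\beta/2}\le C_\beta\,\kappa\,d^{\beta/2}.
\]
Let $h'$ increase to $\sup I_k$. The variables $\zeta_k=\sup_{h\in I_k}\|s_h\|_{\Psi_h^{-1}}^2$, with $\zeta_k=0$ for empty $I_k$, then have uniformly bounded moments of order $\beta/2$. Since $\alpha\beta/2>1$, Markov's inequality and the Borel--Cantelli lemma give $\zeta_k=O(k^\alpha)$. Finally, $h\in I_k$ implies $k=O(\log h)$.\done

\section{}\label{app:mart}
The following known estimates are applied entry by entry.

\begin{lemma}[\cite{chow,lw82,wei85}]\label{lem:mart}
Let $\{\omega_h,\mathcal F_h\}$ be a scalar martingale difference sequence with $\sup_h\E[|\omega_h|^p\mid\mathcal F_{h-1}]<\infty$ a.s. Let $\{f_h\}$ be predictable, and put $\mathcal M_H=\sum_{h\le H}f_h\omega_h$. The following hold almost surely.
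\begin{enumerate}
\item[(a)] If $p\ge2$, then $\mathcal M_H=O\bigl(1+|f|_H\log(2+|f|_H)\bigr)$. In particular, $\mathcal M_H=o(|f|_H^2)+O(1)$.
\item[(b)] If $p>1$ and $\sup_h|f_h|<\infty$ a.s., then $\mathcal M_H=o\bigl(\sum_{h\le H}|f_h|\bigr)+O(1)$.
\item[(c)] If $p>2$ and $\sup_h|f_h|<\infty$ a.s., then $\mathcal M_H=O(\sqrt{H\log\log H})$.
\end{enumerate}
\end{lemma}

Parts (a) and (b) follow from Kronecker's lemma and Chow's theorem \cite{chow}. That theorem says that, for $1\le p\le2$, a martingale converges a.s.\ on the event that the conditional $p$th absolute moments of its increments are summable. Part (c) follows from \cite[Lem.~2]{wei85}, which gives $\mathcal M_H=O(|f|_H\sqrt{\log\log|f|_H})$ when $p>2$, $|f|_H\to\infty$, and $|f_H|=o(|f|_H^{c})$ for some $c\in(0,1)$. To apply it, write $f$ as the difference of the sequences $1+\max(f_h,0)$ and $1+\max(-f_h,0)$.

\end{document}
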